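# Rolling balls and the optimal radius in the inclusion theorem for $L^1$TV minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vixie showed that a ball of radius $n/\lambda$ contained in $\Omega\subset\mathbb R^n$ can be added to any minimizer of $E(\Sigma)=\operatorname{Per}(\Sigma)+\lambda|\Sigma\triangle\Omega|$. We determine how far this radius can be lowered when the ball has room to roll. Suppose a ball of radius $\rho$ stays in $\Omega$ while its center ranges over a compact connected set of diameter $\ell$. Then the region it sweeps out can be added to any minimizer, provided
$$\lambda\ \ge\ \frac{n-1}{\rho}+\frac{\omega_n}{\omega_n\rho+\omega_{n-1}\ell},$$
where $\omega_m$ is the volume of the unit $m$-ball. This threshold is optimal for every $n\ge2$, $\rho$ and $\ell$, and capsules are the only extremals. We also treat regions that are almost contained in $\Omega$. Finally, we show that the underlying comparison does not extend to general $k$-parameter families of balls with radii just above $(n-k)/\lambda$. For $2\le k\le n-1$ we construct a topological $k$-plane, at bounded distance from a flat one, whose unit neighborhood has Cheeger constant greater than $n-k$.

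## 1 Introduction

A basic question about a denoising method is which features of an image it is certain to keep. For the $L^1$TV functional of Chan and Esedoḡlu [4],
$$\int|\nabla u|+\lambda\int|u-f|\,dx,$$
this is a question about shapes. When $f=\chi_\Omega$, the minimization reduces to that of
$$E(\Sigma)=\operatorname{Per}(\Sigma)+\lambda|\Sigma\triangle\Omega|. \tag{1}$$

Two lengths are associated with (1). Allard [1] proved that minimizers have total mean curvature at most $\lambda$, which is the curvature of a sphere of radius $(n-1)/\lambda$. Vixie [12] proved that a ball of radius $n/\lambda$ inside $\Omega$ can be added to any minimizer, and gave a version that tolerates a little noise. No smaller radius works for a ball in isolation, since a smaller ball is erased.

In this paper we show that the gap between these lengths is governed by how far the ball can travel inside $\Omega$, and we find the exact relation. No regularity, convexity or topological assumption is made on $\Omega$. The ball's path may be rough, and the region it sweeps out may overlap itself. Earlier results on such radii concern convex sets, planar domains and smooth embedded tubes. We compare them with ours in the last section.

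Section 2 states the results. Section 3 contains two lemmas on perimeters, and Section 4 uses them to prove the inclusion theorems and their optimality. Section 5 constructs the examples for families of balls with two or more parameters. We close in Section 6 with a discussion.

Throughout, $n\ge2$, $\Omega\subset\mathbb R^n$ is bounded and measurable, and $\Sigma$ is a minimizer of (1). Inclusions involving $\Omega$ or $\Sigma$ are understood up to null sets.

## 2 Main Results

Write $K_\rho=\{x:\operatorname{dist}(x,K)<\rho\}$. When $K$ is a segment of length $\ell\ge0$, we call $K_\rho$ a *capsule*. Its ratio of perimeter to volume is
$$\lambda_*=\lambda_*(\rho,\ell)=\frac{n-1}{\rho}+\frac{\omega_n}{\omega_n\rho+\omega_{n-1}\ell}.$$

Informally, our results are these:

1. A ball that can roll a distance $\ell$ in $\Omega$ survives whenever the capsule of length $\ell$ survives on its own.
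2. Above this threshold, the conclusion is stable under a small amount of noise.
3. For families of balls with two or more parameters, the flat family no longer has the largest Cheeger constant.

The precise statements follow.

**Theorem 1.** *Let $K\subset\mathbb R^n$ be nonempty, compact and connected, with diameter $\ell$, and let $\rho>0$.*

*(a) Suppose $\lambda\ge\lambda_*(\rho,\ell)$. If $K_\rho\subset\Omega$, then $\Sigma\cup K_\rho$ is a minimizer. If $K_\rho\subset\Omega^c$, then $\Sigma\setminus K_\rho$ is a minimizer.*

*(b) In (a) we have $K_\rho\subset\Sigma$, respectively $K_\rho\subset\Sigma^c$, except possibly when $\lambda=\lambda_*$ and $K$ is a segment or a point.*

*(c) If $\lambda<\lambda_*(\rho,\ell)$, $K$ is a segment or a point, and $\Omega=K_\rho$, then the only minimizer is the empty set.*

**Theorem 2.** *Let $K$, $\rho$ and $\ell$ be as in Theorem 1, and let $\lambda>\lambda_*(\rho,\ell)$. Then*
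$$|K_\rho\setminus\Sigma|\le\frac{2\lambda}{\lambda-\lambda_*}\,|K_\rho\setminus\Omega|, \tag{2}$$
*and for capsules the constant cannot be lowered. Moreover, if $0<\epsilon<\min\{\rho,n/\lambda\}$, then*
$$|K_\rho\setminus\Omega|<\frac{\lambda-\lambda_*}{2\lambda}\,\omega_n\Big(\frac\epsilon4\Big)^n\quad\Longrightarrow\quad K_{\rho-\epsilon}\subset\Sigma. \tag{3}$$

**Remark 1.** For $\ell=0$ we have $\lambda_*=n/\rho$, and Theorem 1(a) is Vixie's theorem. For $n-1<\lambda\rho<n$, the condition $\lambda\ge\lambda_*$ reads
$$\ell\ \ge\ \frac{\omega_n}{\omega_{n-1}}\cdot\frac{n-\lambda\rho}{\lambda\rho-(n-1)}\;\rho .$$
In $\mathbb R^3$, for instance, the radius $3/\lambda$ can be replaced by $2.1/\lambda$ if the ball can roll to a point twelve radii away. By (c), no distance suffices when $\rho\le(n-1)/\lambda$.

**Remark 2.** Applying (a) countably often and using lower semicontinuity gives a single minimizer that contains all such tubes in $\Omega$ and avoids all such tubes in $\Omega^c$.

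Like Vixie's theorem, Theorem 1 comes from a comparison: adding the tube does not increase the energy of *any* set. The radii $n/\lambda$ and $(n-1)/\lambda$ suggest that a large $k$-parameter family of balls of radius greater than $(n-k)/\lambda$ should cover some set with this property.

To test this, define a *$k$-sheet* to be the image of a continuous injective map $\Phi:\mathbb R^k\to\mathbb R^n$ for which $\Phi(y)-(y,0)$ is bounded. Let
$$h(V)=\inf\big\{\operatorname{Per}(F)/|F| : F\subset V \text{ bounded},\ |F|>0\big\}$$
be the Cheeger constant. A flat $k$-plane $K$ has $h(K_1)=n-k$.

**Theorem 3.** *Let $1\le k\le n-1$. The bound $h(K_1)\le n-k$ holds for all $k$-sheets $K\subset\mathbb R^n$ if and only if $k=1$.*

**Remark 3.** Let $K$ violate the bound, and let $n-k<\lambda<h(K_1)$. Then $E(G)>E(\emptyset)$ for every bounded $G\subset K_1$ of positive measure, whatever $\Omega$ is. So the comparison fails for every such $G$. We do not claim that the minimizers for $\Omega\subset K_1$ are empty, since a minimizer may extend beyond $\Omega$.

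## 3 Perimeter in a Moving Ball

We use standard facts about sets of finite perimeter; see [11]. Perimeter is lower semicontinuous under $L^1$ convergence. For sets of finite measure, it is not increased by Schwarz symmetrization or by intersection with a convex set. It also satisfies
$$\operatorname{Per}(A\cup B)+\operatorname{Per}(A\cap B)\le\operatorname{Per}(A)+\operatorname{Per}(B). \tag{4}$$
If $z$ is a measurable vector field on an open set $V$, with $|z|\le1$ and bounded distributional divergence, then mollification gives
$$\int_F\operatorname{div}z\le\operatorname{Per}(F)\qquad\text{for }F\Subset V. \tag{5}$$

In this section all balls have radius $1$, and $B(a)$ is the ball centered at $a$. Define
$$J(F)=\operatorname{Per}(F)-(n-1)|F|.$$
Then $J$ also satisfies (4), and $J(B(a))=\omega_n$. Write $x=(x',x_n)$ and set
$$\psi(\sigma)=\frac2{\omega_n}\int_{|x'|^{n-1}<\sigma}\sqrt{1-|x'|^2}\,dx',\qquad 0\le\sigma\le1.$$
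This function is strictly increasing and strictly concave, with $\psi(0)=0$ and $\psi(1)=1$. Hence $\psi(\sigma)>\sigma$ on $(0,1)$.

**Lemma 1.** *Let $F\subset B(0)$ have finite perimeter, and let $A(t)=H^{n-1}(F\cap\{x_n=t\})$. Then*

1. *$J(F)\ge\omega_n\,\psi\big(A(t)/\omega_{n-1}\big)$ for almost every $t$;*
2. *$J(F)\ge2\,|F\cap\{x_n>0\}|$.*

*The same holds in every direction. In particular $J(F)\ge|F|$.*

**Proof:** Let $b(x')=\sqrt{(1-|x'|^2)_+}$. We apply (5) to fields
$$z=\Big(\frac{x'}{\max\{1,|x'|\}},\ z_n\Big),\qquad|z_n|\le b(x').$$
These satisfy $|z|\le1$, and $\operatorname{div}z=n-1+\partial_nz_n$ in the ball.

For (2), take $z_n=\min\{b,\,-b+2(x_n)_+\}$. In the ball, $\partial_nz_n=2\chi_{\{x_n>0\}}$.

For (1), Schwarz symmetrization lets us assume that the horizontal sections of $F$ are discs centered on the $x_n$-axis. Take $z_n=b(x')\phi(x_n)$, where $\phi$ rises linearly from $-1$ to $1$ on an interval $I$ and is constant on either side. This gives
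$$J(F)\ge\frac{\omega_n}{|I|}\int_I\psi\big(A(t)/\omega_{n-1}\big)\,dt.$$
Now shrink $I$ to a Lebesgue point.

The last assertion follows by averaging (2) over two opposite directions. $\blacksquare$

The next lemma says that, once a set contains one ball, rolling that ball does not increase $J$.

**Lemma 2.** *Let $K$ be compact and connected, let $a\in K$, and let $F$ be a bounded set of finite perimeter. Then*
$$J(F\cup K_1)\le J(F\cup B(a)).$$

**Proof:** First let $K$ be a polygonal path of length $L$ starting at $a$. Choose points $a=a_0,\dots,a_N$ equally spaced along it, with $s=L/N<2$, and put
$$G_i=F\cup B(a_0)\cup\dots\cup B(a_i).$$
The set $G_{i-1}\cap B(a_i)$ contains the lens $B(a_{i-1})\cap B(a_i)$, whose middle section has radius at least $\sqrt{1-s^2/4}$. Apply Lemma 1(1) to sections approaching the middle one. With (4) and $\psi(\sigma)\ge\sigma$, we get
$$J(G_i)-J(G_{i-1})\le\omega_n-J\big(G_{i-1}\cap B(a_i)\big)\le\omega_n\Big(1-(1-s^2/4)^{\frac{n-1}2}\Big)\le C_ns^2 .$$
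Thus $J(G_N)\le J(G_0)+C_nL^2/N$. Let $N\to\infty$ and use lower semicontinuity.

For general $K$ and $0<\eta<1$, the open set $K_\eta$ is connected. It therefore contains a polygonal path that starts at $a$ and visits a finite $\eta$-net of $K$. The unit neighborhood of this path lies between $K_{1-\eta}$ and $K_{1+\eta}$. Since $\{\operatorname{dist}(\cdot,K)=1\}$ is a null set, these neighborhoods converge to $K_1$ in $L^1$ as $\eta\to0$. Lower semicontinuity again finishes the proof. $\blacksquare$

## 4 The Comparisons: proofs of Theorems 1 and 2

Both theorems rest on the following inequality.

**Lemma 3.** *Let $K$ be nonempty, compact and connected, with diameter $\ell$. For every $F\subset K_\rho$ of finite perimeter,*
$$\operatorname{Per}(K_\rho)-\operatorname{Per}(F)\le\lambda_*(\rho,\ell)\,|K_\rho\setminus F|. \tag{6}$$
*The inequality is strict if $|K_\rho\setminus F|>0$ and $K$ is neither a segment nor a point.*

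**Proof:** By scaling we may take $\rho=1$. Put $D=K_1\setminus F$ and define $\tau$ by
$$J(K_1)-J(F)=\tau\omega_n .$$
The left side of (6) equals $(n-1)|D|+\tau\omega_n$, so we must show
$$|D|\ge\tau(\omega_n+\omega_{n-1}\ell). \tag{7}$$
If $\tau\le0$, both (7) and the strictness claim are clear. Assume $\tau>0$.

The ball in Lemma 2 may start at *any* $a\in K$. That lemma and (4) give
$$\tau\omega_n\le J(F\cup B(a))-J(F)\le\omega_n-J(F\cap B(a)).$$
Hence
$$J(F\cap B(a))\le(1-\tau)\omega_n\qquad\text{for all }a\in K. \tag{8}$$
In particular $\tau\le1$. Put $\sigma=\psi^{-1}(1-\tau)$. Then $\sigma\le1-\tau$, with equality only if $\tau=1$.

Choose coordinates in which $0$ and $\ell e_n$ belong to $K$. Since $K$ is connected and has diameter $\ell$, the heights of its points fill exactly the interval $[0,\ell]$. We estimate $D$ at the two ends and in between.

*The ends.* Consider the lower half of $B(0)$ and the upper half of $B(\ell e_n)$. By (8) and Lemma 1(2), $F$ occupies volume at most $(1-\tau)\omega_n/2$ in each. Therefore
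$$|D\cap\{x_n\notin[0,\ell]\}|\ge\tau\omega_n .$$

*The middle.* Fix $a\in K$. By (8) and Lemma 1(1), almost every horizontal section of $F\cap B(a)$ has area at most $\sigma\omega_{n-1}$. So, for almost every $t$ with $|t-a_n|<1$,
$$H^{n-1}(D\cap\{x_n=t\})\ge\omega_{n-1}\Big(\big(1-(t-a_n)^2\big)^{\frac{n-1}2}-\sigma\Big).$$
Let $a$ run through a countable subset of $K$ whose heights are dense in $[0,\ell]$. It follows that almost every section of $D$ at a height in $[0,\ell]$ has area at least $(1-\sigma)\omega_{n-1}$.

Adding the two estimates gives
$$|D|\ge\tau\omega_n+(1-\sigma)\omega_{n-1}\ell,$$
which implies (7).

*Equality.* Suppose equality holds in (7) and $\ell>0$. Then $\sigma=1-\tau$, so $\tau=1$. By (8) and Lemma 1, $F$ is null, and so $|K_1|=\omega_n+\omega_{n-1}\ell$.

Now $K_1$ contains the two half-balls above and the horizontal unit disc about each point of $K$. Its section therefore has area exactly $\omega_{n-1}$ at almost every height in $[0,\ell]$. Section areas of an open set are lower semicontinuous, so this holds at every such height. Thus the section of $K_1$ through any $a\in K$ is the unit disc about $a$.

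If $a,c\in K$ have heights differing by $s<1$, this disc contains a section of $B(c)$ of radius $\sqrt{1-s^2}$. Hence
$$|a'-c'|\le1-\sqrt{1-s^2}\le s^2.$$
So $K$ is the graph over $[0,\ell]$ of a function with zero derivative, that is, a segment. $\blacksquare$

**Proof of Theorem 1:** By (4) and Lemma 3,
$$\operatorname{Per}(\Sigma\cup K_\rho)-\operatorname{Per}(\Sigma)\le\operatorname{Per}(K_\rho)-\operatorname{Per}(\Sigma\cap K_\rho)\le\lambda_*|K_\rho\setminus\Sigma|.$$
Adding $K_\rho$ changes $|\Sigma\triangle\Omega|$ by $-|K_\rho\setminus\Sigma|+2|K_\rho\setminus(\Sigma\cup\Omega)|$. So, for any $\Omega$,
$$\Delta E=E(\Sigma\cup K_\rho)-E(\Sigma)\le-(\lambda-\lambda_*)|K_\rho\setminus\Sigma|+2\lambda|K_\rho\setminus\Omega|. \tag{9}$$

If $K_\rho\subset\Omega$ and $\lambda\ge\lambda_*$, then $\Delta E\le0$. Outside the exceptional case in (b), $|K_\rho\setminus\Sigma|>0$ would give $\Delta E<0$, which is impossible. The same computation with $\Sigma^c$ and $\Omega^c$ handles $K_\rho\subset\Omega^c$. This proves (a) and (b).

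For (c), let $C$ be the capsule. Since $\operatorname{Per}(C)=\lambda_*|C|$, Lemma 3 says that
$$\operatorname{Per}(F)\ge\lambda_*|F|\qquad\text{for all }F\subset C. \tag{10}$$
As $C$ is convex, every set $S$ of finite energy satisfies $\operatorname{Per}(S)\ge\operatorname{Per}(S\cap C)$. With $\Omega=C$ we obtain
$$E(S)-E(\emptyset)\ge(\lambda_*-\lambda)|S\cap C|+\lambda|S\setminus C|,$$
which is positive unless $S$ is null. $\blacksquare$

**Proof of Theorem 2:** Since $\Delta E\ge0$, inequality (2) follows from (9).

To see that its constant is optimal, fix $p$ with $(\lambda-\lambda_*)/(2\lambda)<p<1$. Remove finer and finer parallel slabs from the capsule $C$ to get sets $\Omega_j$ with $\chi_{\Omega_j}\to(1-p)\chi_C$ weakly-$*$ in $L^\infty$.

Corresponding minimizers $\Sigma_j$ lie in $C$ by convexity. Comparison with the empty set gives
$$\operatorname{Per}(\Sigma_j)\le\lambda\int_{\Sigma_j}(2\chi_{\Omega_j}-1)\,dx .$$
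The $\Sigma_j$ are thus precompact in $L^1$, and any limit $S$ satisfies $\operatorname{Per}(S)\le\lambda(1-2p)|S|$. Since $\lambda(1-2p)<\lambda_*$, (10) forces $|S|=0$. Therefore
$$\frac{|C\setminus\Sigma_j|}{|C\setminus\Omega_j|}\to\frac1p,$$
and $1/p$ can be taken arbitrarily close to $2\lambda/(\lambda-\lambda_*)$.

For (3) we use the usual density argument. Suppose $|K_{\rho-\epsilon}\setminus\Sigma|>0$. Choose a point $x$ of this set at which it has density one, and let $v(r)=|B_r(x)\setminus\Sigma|>0$. Comparing $\Sigma$ with $\Sigma\cup B_r(x)$ gives $\operatorname{Per}(\Sigma;B_r(x))\le v'+\lambda v$ for almost every $r$. By the isoperimetric inequality,
$$n\omega_n^{1/n}v^{\frac{n-1}n}\le2v'+\lambda v\le2v'+\lambda r\,\omega_n^{1/n}v^{\frac{n-1}n}.$$
So $(v^{1/n})'\ge\frac12\omega_n^{1/n}(1-\lambda r/n)$. Integrating up to $\epsilon<n/\lambda$ gives $v(\epsilon)\ge\omega_n(\epsilon/4)^n$. Since $B_\epsilon(x)\subset K_\rho$, this is incompatible with (2) and the hypothesis of (3). $\blacksquare$

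## 5 The Case $k\ge2$

We now prove Theorem 3. A $1$-sheet contains arcs of arbitrarily large diameter, so Lemma 3 with $F=\emptyset$ gives $h(K_1)\le n-1$.

For the counterexamples it suffices to treat $k=2$ in every dimension $n\ge3$. Indeed, slicing shows that multiplying an open set by $\mathbb R^{k-2}$ does not lower its Cheeger constant.

Our examples are periodic under the lattice $\Lambda=20\mathbb Z^2\times\{0\}$. In each case we construct a field $z$ with $|z|\le1$ and $\operatorname{div}z\ge n-2$, and then rule out equality.

### 5.1 Two lemmas

Let $W\subset V\subset\mathbb R^n$ be periodic open sets on which the last $n-2$ coordinates are bounded. Let $z$ be a periodic field on $V$ with $|z|\le1$ and bounded divergence $\operatorname{div}z\ge n-2$.

Call a periodic set $F\subset W$ *tight* if, in the quotient $\mathbb R^n/\Lambda$,

* **(T1)** $\operatorname{Per}(F)\le(n-2)|F|$, and $\operatorname{div}z=n-2$ almost everywhere on $F$;
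* **(T2)** $\int_{\partial^*F}Y\cdot\nu_F\le0$ for every Lipschitz field $Y$ compactly supported in $V/\Lambda$ with $|z+Y|\le1$.

Here $\nu_F$ is the outer normal. Condition (T2) has two consequences.

* A tight set has no boundary in an open set where $|z|$ is locally bounded away from $1$, since all small $Y$ are allowed there.
* We have $\nu_F=z$ in any open set where $z$ is locally Lipschitz. To see this, take $Y=\phi(Z-z)$ with a cutoff $0\le\phi\le1$ and an arbitrary smooth field $|Z|\le1$.

**Lemma 4.** *Suppose every tight set is null, and $K$ is a $2$-sheet with $K_1\subset W$. Then a dilate $K'$ of $K$ satisfies $h(K'_1)>n-2$.*

**Proof:** We claim that there is $\epsilon>0$ such that
$$\operatorname{Per}(F)\ge(n-2+\epsilon)|F| \tag{11}$$
for all $F\Subset W/\Lambda$. Otherwise there are $F_j\Subset W/\Lambda$ with $\operatorname{Per}(F_j)<(n-2+1/j)|F_j|$. Their volumes are bounded above, and are bounded below by the isoperimetric inequality for small sets. So a subsequence converges to a set $F$ with $|F|>0$ and $\operatorname{Per}(F)\le(n-2)|F|$.

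Apply (5) to $F_j$ and $z+Y$, with $Y$ as in (T2), and pass to the limit:
$$\int_F\big(\operatorname{div}z-(n-2)\big)+\int_{\partial^*F}Y\cdot\nu_F\le0 .$$
Taking $Y=0$ gives (T1), and (T2) follows. So $F$ is tight, a contradiction.

Now let $F\Subset W$ be a subset of $\mathbb R^n$. Apply (11) to the superlevel sets of $\sum_{g\in\Lambda}\chi_{F+g}$. The coarea formula then gives (11) for $F$ itself. Hence $h(K_\rho)\ge n-2+\epsilon$ for all $\rho<1$. Take $K'=K/\rho$ with $\rho$ close to $1$. $\blacksquare$

Our fields are built from one formula for surfaces of revolution in $\mathbb R^3$. Let $\gamma(s)$ be a unit-speed meridian in the $(r,x_3)$ half-plane, made of segments and circular arcs joined tangentially. Write
$$T=(\cos\theta,\sin\theta),\qquad N=(\sin\theta,-\cos\theta)$$
for its tangent and normal, and let $a(s)$ be its distance from the axis. Assume that
$$0\le\theta\le\pi/2,\qquad|\theta'|\le1,\qquad a\ge\sin\theta,$$
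and that the points $\gamma(s)+vN(s)$, $|v|<1$, are distinct. At such a point $r=a+v\sin\theta$, and we set
$$\kappa_1=\frac{\theta'}{1+v\theta'}\in\Big[\frac{-1}{1-v},\frac1{1+v}\Big],\qquad\kappa_2=\frac{\sin\theta}{r}\in\Big[0,\frac1{1+v}\Big]. \tag{12}$$

**Lemma 5.** *Let $G\in C^1[-1,1]$ and $g=G'+1-v^2$. The field $\alpha N+\beta T$, with*
$$\alpha=v+\frac{1-v^2}2(\kappa_1+\kappa_2)+G(v)\kappa_1\kappa_2,\qquad\beta=-g(v)\,\kappa_2\tan\frac\theta2, \tag{13}$$
*has divergence $1$. Where the surface is a horizontal plane, the field equals $vN$.*

**Proof:** The volume element is $j=r(1+v\theta')$, and the divergence is $j^{-1}[\partial_v(j\alpha)+\partial_s(r\beta)]$. We have $j_{vv}=2\theta'\sin\theta$ and
$$j\alpha=vj+\frac{1-v^2}2\,j_v+G\,\theta'\sin\theta,\qquad r\beta=-g\,(1-\cos\theta).$$
So $\partial_v(j\alpha)=j+g\,\theta'\sin\theta$ and $\partial_s(r\beta)=-g\,\theta'\sin\theta$.

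Jumps of $\theta'$ contribute nothing, because $\beta$ is continuous. The axis contributes nothing, because the field is locally bounded. $\blacksquare$

### 5.2 Dimension $n\ge4$: a plane with conical dents

**The sheet.** Fix $\theta_0$ with $\tan(\theta_0/2)=1/4$. Take the meridian that leaves the origin at angle $\theta_0$, runs straight for length $1$, turns with $\theta'=-1$ until it is horizontal, and then stays horizontal. Repeat the resulting dent periodically to get a Lipschitz graph $S\subset\mathbb R^3$.

Let $K=S\times\{0\}\subset\mathbb R^3\times\mathbb R^{n-3}$, and take
$$V=W=K_1=\{(x,w):|w|<1,\ x\in S_b\},\qquad b=\sqrt{1-|w|^2}.$$

**The field.** Put $c_t=(0,0,t/\cos\theta_0)$. For fixed $b$, round off the tip of the cone by the inscribed sphere with center $c_b$ and radius $b$. Let $U^b$ be the $b$-neighborhood of the rounded surface. In each dent, the remainder $S_b\setminus U^b$ is foliated by the caps
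$$\{c_t+(b+t)e:\ |e|=1,\ -e\cdot e_3>\cos\theta_0\},\qquad0<t\le b. \tag{14}$$

After dilation by $1/b$, the rounded surface satisfies the hypotheses of Lemma 5. Choose $G=-(1-v^2)^2/4$, so that $g=(1+v)(1-v^2)$. This defines a field $\zeta_b$ on $U^b$ with divergence $1/b$.

To bound its length, put $p=(1-v)/2\in(0,1)$ and $\xi_i=\frac12(1-v^2)\kappa_i$. By (12), $\xi_1\in[p-1,p]$ and $\xi_2\in[0,p]$. Hence
$$\alpha=2(1-p)-(1-\xi_1)(1-\xi_2)\in[-p,\,1-p^2],\qquad|\beta|\le p(1-p).$$
It follows that
$$|\zeta_b|^2\le\max\{p^2,1-p^2\}+p^2(1-p)^2<1 .$$

On the caps (14), put $\zeta_b=e$. Its divergence is $2/(b+t)$, which exceeds $1/b$ for $t<b$. The two definitions agree on the cap $t=b$, since $\alpha=1$ and $\beta=0$ at $v=1$. Finally set
$$z(x,w)=(b\,\zeta_b(x),\,w).$$
Then $|z|\le1$ and $\operatorname{div}z\ge1+(n-3)=n-2$ in $V$.

**Tight sets.** Let $V^\circ=\{(x,w):x\in U^b\}$. Almost everywhere outside $V^\circ$ the divergence exceeds $n-2$. On the connected open set $V^\circ$, $|z|$ is locally bounded away from $1$. So a tight set is either null or equal to $V^\circ$.

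The boundary of $V^\circ$ inside $V$ consists of the caps $t=b$, on which $|x-c_b|-2b=0$. Differentiating this equation in $x$ and $w$ shows that the normal is parallel to
$$\Big(b\,e,\ \Big(2+\frac{e\cdot e_3}{\cos\theta_0}\Big)w\Big).$$
The field $z$ is locally Lipschitz near this boundary and equals $(be,w)$ on it. Since $e\cdot e_3<-\cos\theta_0$, these two vectors are not parallel when $w\ne0$. Thus $V^\circ$ is not tight, and Lemma 4 applies.

### 5.3 Dimension $n=3$: a plane with wells

**The sheet.** Let $\delta=1/100$, $R=2+\delta$ and $c=(0,0,-1)$. Define
$$O=\{x_3>0\}\cup B_2(0)\cup B_R(c),$$
with the two balls repeated periodically. In each well, $\partial O$ has two edges. The first is the circle $\Gamma=\{r=2,\ x_3=0\}$. The second is the circle $\Gamma'$ where the spheres meet. It lies at depth $(5-R^2)/2$ and has radius $q\approx1.9416$.

Let $K$ be the inner parallel surface of $\partial O$ at distance $1$. Its meridian consists of the following pieces, joined tangentially:

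* the line $x_3=1$, $r\ge2$;
* unit arcs centered successively at $\Gamma$, at the origin and at $\Gamma'$;
* an arc of radius $1+\delta$ centered at $c$, ending on the axis.

Along the arcs the height decreases strictly, and $r>0$ until the end. Each well therefore replaces a flat disc by an embedded disc, so $K$ is a $2$-sheet.

Every point of $K$ is at distance exactly $1$ from $O^c$. On the arcs about $\Gamma$ and $\Gamma'$ this holds because the unit ball about the point lies in a ball that is centered on the axis, passes through the edge, and is contained in $O$. Elsewhere it is immediate.

Put
$$V^+=\{x:x_3>0,\ \operatorname{dist}(x,O^c)<2\},$$
$$V=\big(V^+\cup(O\cap\{x_3\le0\})\big)\setminus\Lambda,\qquad W=V\setminus\big(\overline{B_\delta(c)}+\Lambda\big).$$
The origin and the points of $\overline{B_\delta(c)}$ are at distance at least $2$ from $O^c$. Hence $K_1\subset W$. The small missing ball is what will rule out equality.

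**The field.** The set $V^+$ is swept out by the normal segments over the line and the first arc. Write $u=1+v\in(0,2)$, and define $z$ on $V^+$ by (13) with
$$G=\tfrac43\big[1-(1-u^2/4)^{3/2}\big]-u^2+\tfrac13u^3,\qquad g=u\sqrt{1-u^2/4}.$$
From $y^2\le y^{3/2}\le y$ on $[0,1]$ we get
$$-\tfrac13u^2(2-u)\le G\le-\tfrac1{12}u^2(2-u)^2\le0 .$$

On the arc, $\kappa_1=-1/(2-u)$, and (13) is affine in $\kappa_2\in[0,1/u]$. So it suffices to bound its length at the two endpoints. At $\kappa_2=0$ we have $(\alpha,\beta)=(u/2-1,\,0)$. At $\kappa_2=1/u$ we have
$$|\alpha|=\frac{|G|}{u(2-u)}\le\frac u3,\qquad|\beta|\le\sqrt{1-u^2/4}.$$
Thus $|z|<1$ on $V^+$, uniformly when $u$ stays in a compact subset of $(0,2)$. On the disc spanning $\Gamma$ we have $u=r$ and $z_3=-\sqrt{1-r^2/4}$.

Below this disc, split $V$ into the ring $Q=B_R(c)\cap\{r>q\}$ and the remaining open set $C\subset\{r<2\}$. Define
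$$z=\frac r2\,e_r-\sqrt{1-\frac{r^2}4}\;e_3\quad\text{on }C,\qquad z=(1-t)\frac{x-c}R+t\,e_r\quad\text{on }Q,$$
where $t=q\delta/(2(R-q))\in(0,1/4)$.

This value of $t$ gives $(1-t)q/R+t=q/2$. So the normal component of $z$ is continuous across the cylinder $r=q$, as it is across the disc. Moreover $|z|\le1$, $\operatorname{div}z=1$ on $C$, and $\operatorname{div}z\ge3(1-t)/R>1$ on $Q$.

**Tight sets.** Let $F\subset W$ be tight. It misses $Q$ by (T1), and $\nu_F=z$ in $C$ by (T2).

In the half-ball $H=B_2(0)\cap\{x_3<0\}\subset C$, the field $z$ is a positive multiple of the gradient of
$$\varphi=-x_3-\sqrt{4-r^2}.$$
The level sets of $\varphi$ in $H$ are connected. So on $H$, $\chi_F$ is a nonincreasing function of $\varphi$. Since $F$ misses $B_\delta(c)$ and $\varphi(c)=-1$, we get $F\cap H\subset\{\varphi<-1\}$.

Each vertical section of $C$ is an interval whose top part lies in $H$. As $z_3<0$, $\chi_F$ does not increase downward along these intervals. Hence
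$$F\cap C\subset H\cap\{\varphi<-1\}\subset\{r<\sqrt3\}.$$

Next, $F$ has no boundary in the connected set $V^+$. Suppose $F\supset V^+$, and choose a point $x_0$ of the disc with $\sqrt3<r<2$. Near $x_0$, $F$ is the upper half-space, so $\nu_F=-e_3$. The limit $z^-$ of $z$ at $x_0$ from below is a unit vector different from $-e_3$. We can therefore choose a vector $\xi$ with
$$\xi\cdot z^-<0<\xi\cdot(-e_3).$$
Let $\phi\ge0$ be a small bump function concentrated near $x_0$. Then $|z+\phi\xi|\le1$ below the disc by the choice of $\xi$, and above it because $|z|$ is bounded away from $1$ there. The field $Y=\phi\xi$ violates (T2).

So $F$ misses $V^+$ and lies in the copies of $H$. Applying (5) to the field $x/\max\{2,|x|\}$ gives $\operatorname{Per}(F)\ge\frac32|F|$ in each well. By (T1), $F$ is null. Lemma 4 applies, and the proof of Theorem 3 is complete. $\blacksquare$

## 6 Discussion

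In [12], Vixie contrasts Allard's local radius $(n-1)/\lambda$ with the global radius $n/\lambda$. Theorem 1 places them at the two ends of one sharp family. Lemma 2 gives the reason: the excess of perimeter over $(n-1)/\rho$ times volume is paid only for the first ball. The starting point (9), in which a set is added to $\Sigma$ and the change in energy is estimated, follows [12].

The closest earlier work is planar. Leonardi and Pratelli [9, Lemma 2.12] showed that a maximal Cheeger set containing one ball of the critical radius contains those reached by rolling it. This was extended in [8] and [10], and Lemma 2 is an energy form of that idea. For Jordan domains without necks, [8] and [10] describe the minimizers of $\operatorname{Per}-\lambda|\cdot|$ completely, which gives more information than Theorem 1 in that setting. They obtain the first ball from a Pestov–Ionin theorem, which is special to the plane. Lemma 3 needs no first ball, since it uses (8) for all starting positions at once.

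For convex data, the $L^1$TV problem was studied by Duval, Aujol and Gousseau [6]. Inequality (10) for capsules also follows from the calibrability criterion of Alter, Caselles and Chambolle [2]. Capsules are likewise the extremals in the reverse isoperimetric inequality of Chernov, Drach and Tatarko [5] for convex bodies. Lemma 1(1) is a variant of Bonnesen's refinement of the isoperimetric inequality by maximal sections [3].

Krejčiřík, Leonardi and Vlachopulos [7] proved that $h(K_\rho)=(n-1)/\rho$ for non-overlapping tubes about smooth complete curves. They used a vector field as in (5), and asked about tubes around general submanifolds. Theorem 3 shows that, once overlaps are allowed, the flat value is not even an upper bound for sheets of dimension two or more.

Two questions remain. Our proof of Theorem 3 uses compactness and gives no explicit gap, so the supremum of $h(K_1)$ over $k$-sheets is not determined here, even for surfaces in $\mathbb R^3$. We also do not know whether, for every $2$-sheet in $\mathbb R^3$ and every $\lambda>1$, sufficiently large pieces of $K_1$ have nonempty $L^1$TV minimizers.

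## References

[1] W. K. Allard. Total variation regularization for image denoising, I. Geometric theory. *SIAM J. Math. Anal.* 39 (2007), 1150–1190.

[2] F. Alter, V. Caselles and A. Chambolle. A characterization of convex calibrable sets in $\mathbb R^N$. *Math. Ann.* 332 (2005), 329–366.

[3] T. Bonnesen and W. Fenchel. *Theorie der konvexen Körper.* Springer, 1934.

[4] T. F. Chan and S. Esedoḡlu. Aspects of total variation regularized $L^1$ function approximation. *SIAM J. Appl. Math.* 65 (2005), 1817–1837.

[5] R. Chernov, K. Drach and K. Tatarko. A sausage body is a unique solution for a reverse isoperimetric problem. *Adv. Math.* 353 (2019), 431–445.

[6] V. Duval, J.-F. Aujol and Y. Gousseau. The TVL1 model: a geometric point of view. *Multiscale Model. Simul.* 8 (2009), 154–189.

[7] D. Krejčiřík, G. P. Leonardi and P. Vlachopulos. The Cheeger constant of curved tubes. arXiv:1811.12095.

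[8] G. P. Leonardi, R. Neumayer and G. Saracco. The Cheeger constant of a Jordan domain without necks. *Calc. Var. Partial Differential Equations* 56 (2017), article 164.

[9] G. P. Leonardi and A. Pratelli. On the Cheeger sets in strips and non-convex domains. *Calc. Var. Partial Differential Equations* 55 (2016), article 15.

[10] G. P. Leonardi and G. Saracco. Minimizers of the prescribed curvature functional in a Jordan domain with no necks. arXiv:1912.09462.

[11] F. Maggi. *Sets of Finite Perimeter and Geometric Variational Problems.* Cambridge University Press, 2012.

[12] K. R. Vixie. Some properties of minimizers for the Chan–Esedoḡlu $L^1$TV functional. arXiv:0710.3980.
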